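# A CONVERGENCE CRITERION FOR PROJECTED HYBRIDS OF CG-DESCENT AND DPR WITHOUT A CURVATURE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HZPR method of Qu, Liu and Li uses a projected conjugate gradient direction whose parameter is the minimum of the nonnegative parts of the CG-DESCENT and DPR parameters. We replace the minimum by an arbitrary monotone homogeneous mean $M$, and we replace the strong Wolfe line search by the Goldstein rule or by Armijo backtracking from trial steps bounded away from zero. We prove that all runs on all $C^1$ functions with a bounded level set satisfy $\liminf\|g_k\|=0$ if and only if the ratio $M(a,b)/\min\{b,\sqrt{ab}\}$ is bounded above and has infimum zero. In particular, HZPR needs neither a curvature condition nor a Lipschitz gradient. With the same projected direction and line searches, each of its two parents, and each convex combination of them, can converge to a nonstationary point of a smooth coercive function of two variables.

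**Key words:** *unconstrained optimization, hybrid conjugate gradient method, Armijo line search, Goldstein line search, global convergence, counterexample*

**Mathematics Subject Classification:** *90C30, 65K05, 49M37*

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. A conjugate gradient method for minimizing $f$ takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots,\tag{1.1}$$

where $\alpha_k>0$ comes from a line search. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical direction is $-g_k+\beta_kd_{k-1}$. This paper concerns the *projected* direction

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2},\tag{1.2}$$

which was used in [1, 15]. For every $\beta_k$ and every line search it satisfies

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|^2=\|g_k\|^2+\beta_k^2\|P_kd_{k-1}\|^2.\tag{1.3}$$

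The CG-DESCENT parameter of Hager and Zhang [6] and the DPR parameter of Yu, Guan and Chen [14] are

$$\beta_k^N=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-2\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2},\qquad 
\beta_k^{DPR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}-C\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{\|g_{k-1}\|^4}.\tag{1.4}$$

Throughout, $C>0$ is fixed. Qu, Liu and Li [12] combined (1.2) with

$$\beta_k^{HZPR}=\max\{0,\min\{\beta_k^N,\beta_k^{DPR}\}\}.\tag{1.5}$$

Following [3, 5], they proved that $\liminf\|g_k\|=0$ under a bounded level set, a Lipschitz gradient and the strong Wolfe conditions. Their proof bounds the two parameters separately. It therefore applies just as well to the nonnegative part of either parameter, or to any average of the two. This leaves a question: *does the minimum achieve anything that other averages do not, and which averages can replace it?*

The averages separate once the curvature condition is removed from the line search. Several methods are known to converge without that condition, including the three-term PRP method under the standard Armijo rule [9] and the DPR method under an Armijo-type rule [8]. Convergence without a Lipschitz gradient was obtained in [7] by capping the DPR parameter and using Wolfe steps. The closest general result is Theorem 4.3 of Gilbert and Nocedal [5]. For the classical direction, with a bounded level set and a Lipschitz gradient, it derives convergence from $\beta_k\ge0$, sufficient descent, the Zoutendijk condition and Property $(*)$. We shall see that these hypotheses do not suffice for (1.2). Further sufficient conditions are surveyed in [10]. We know of no earlier necessary and sufficient condition on the way two parameters are combined.

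Call $M:[0,\infty)^2\to[0,\infty)$ a *mean* if it is nondecreasing in each variable, $M(\lambda a,\lambda b)=\lambda M(a,b)$ for $\lambda>0$, and $M(1,1)=1$. With $a_+=\max\{a,0\}$, we consider

$$\beta_k=M\big((\beta_k^N)_+,(\beta_k^{DPR})_+\big).\tag{1.6}$$

The choice $M=\min$ gives (1.5). Under exact line searches all means give the same method.

Our main result, Theorem 3.5, identifies a critical mean $M^*(a,b)=\min\{b,\sqrt{ab}\}$. Under the Armijo or Goldstein rule, every run of (1.1), (1.2), (1.6) on every $C^1$ function with a bounded level set satisfies $\liminf\|g_k\|=0$ if and only if

$$\sup_{a,b>0}\frac{M(a,b)}{M^*(a,b)}<\infty\qquad\text{and}\qquad\inf_{a,b>0}\frac{M(a,b)}{M^*(a,b)}=0.\tag{1.7}$$

For the Armijo rule, "every run" includes every sequence of trial steps bounded away from zero. The minimum and the harmonic mean satisfy (1.7). The two parents, their convex combinations, their geometric mean and their maximum do not. Thus HZPR has a convergence property that neither of its projected parents has. By contrast, the hybrids of [15] are bounded by the Fletcher–Reeves or Dai–Yuan parameter, so one parent supplies the safeguard.

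Section 2 proves that (1.7) is sufficient. Section 3 proves that it is necessary, and shows that none of the three entries of (1.5) can be deleted.

## 2 Algorithm and Convergence Analysis

We need only the following hypothesis on the objective function.

**Assumption (A).** $f\in C^1(R^n)$, and $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

Let $B$ be the diameter of $\Omega$ and let $\gamma=\max_\Omega\|g\|$. Both of our line searches impose

$$f(x_k+\alpha d_k)-f(x_k)\le\delta\alpha g_k^Td_k.\tag{2.1}$$

*Armijo rule.* Fix $\delta,\rho\in(0,1)$ and trial steps $\bar\alpha_k$ with $\inf_k\bar\alpha_k>0$. The step $\alpha_k$ is the first of $\bar\alpha_k,\bar\alpha_k\rho,\bar\alpha_k\rho^2,\dots$ that satisfies (2.1).

*Goldstein rule.* Fix $\delta\in(0,1/2)$. The step $\alpha_k>0$ satisfies (2.1) and $f(x_k+\alpha_kd_k)-f(x_k)\ge(1-\delta)\alpha_kg_k^Td_k$.

**Algorithm 2.1** (Projected hybrid with mean $M$)**.**

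**Step 0:** Take $x_0\in R^n$ and set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise form $d_k$ from (1.2) and (1.6). If $d_{k-1}^Ty_{k-1}=0$, so that $\beta_k^N$ is undefined, use $\beta_k=(\beta_k^{DPR})_+$.

**Step 2:** Find $\alpha_k$ by the Armijo or Goldstein rule.

**Step 3:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

The exceptional case in Step 1 never occurs in the examples of Section 3.

Put $D_k=\|d_k\|$, $u_k=d_k/D_k$ and

$$p_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad q_k=\frac{\|y_{k-1}\|^2}{\|g_{k-1}\|^2},\qquad t_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.$$

By (1.3), $d_{k-1}^Ty_{k-1}=(1+t_k)\|g_{k-1}\|^2$. Hence

$$\beta_k^N=\frac{p_k}{1+t_k}-\frac{2q_kt_k}{(1+t_k)^2},\qquad\beta_k^{DPR}=p_k-Cq_kt_k.\tag{2.2}$$

The strong Wolfe conditions keep $t_k$ in a compact subinterval of $(-1,1)$. Without them, $\beta_k^N$ blows up as $t_k\to-1$ and $\beta_k^{DPR}$ blows up as $|t_k|\to\infty$. Each parameter stays bounded where the other does not, and this is what the minimum exploits.

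For $t\ge1$ let $\psi(t)=M(1/t,t)$. Monotonicity and homogeneity give

$$\psi(t')\le\max\{t'/t,\,t/t'\}\,\psi(t),\qquad 1/t\le\psi(t)\le t.\tag{2.3}$$

The ratio $M(a,b)/M^*(a,b)$ equals $M(a/b,1)\ge1$ if $a\ge b$, and it equals $\psi(\sqrt{b/a})$ if $a\le b$. So (1.7) is equivalent to the three conditions

$$\text{(M1)}\ \ \sup_{T\ge1}M(T,1)<\infty,\qquad\text{(M2)}\ \ \sup_{t\ge1}\psi(t)<\infty,\qquad\text{(M3)}\ \ \inf_{t\ge1}\psi(t)=0.$$

The first lemma is a standard substitute for the Zoutendijk condition.

**Lemma 2.2.** *Let Assumption (A) hold. If Algorithm 2.1 gives $\|g_k\|\ge\epsilon>0$ for all $k$, then $D_k\to\infty$.*

*Proof.* By (1.3) and (2.1), $\sum\alpha_k\|g_k\|^2<\infty$, so $\alpha_k\to0$. For large $k$ there is therefore $\xi_k>0$, with $\xi_k\to0$, such that

$$g(x_k+\xi_kd_k)^Td_k\ge\sigma g_k^Td_k\tag{2.4}$$

for a constant $\sigma<1$. For the Armijo rule, apply the mean value theorem to the rejected step $\alpha_k/\rho$ and take $\sigma=\delta$. For the Goldstein rule, apply it to $\alpha_k$ and take $\sigma=1-\delta$.

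From (2.4) we get $\|g(x_k+\xi_kd_k)-g_k\|D_k\ge(1-\sigma)\epsilon^2$. Since $g$ is uniformly continuous on bounded sets, no subsequence of $\{D_k\}$ is bounded. □

The next lemma bounds the parameter independently of the line search.

**Lemma 2.3.** *Let (M1) and (M2) hold, and let $0<\epsilon\le\|g_k\|\le\gamma$ for all $k$. Then there is $c>0$ such that, for all $k\ge1$,*

$$0\le\beta_k\le c\|y_{k-1}\|,\qquad\text{and}\qquad\beta_k\le c\,\psi(|t_k|)\ \text{ whenever }|t_k|\ge2.\tag{2.5}$$

*Proof.* With $c_0=2\gamma/\epsilon^2$ we have $|p_k|,q_k\le c_0\|y_{k-1}\|$. By (M1) there is $K\ge1$ with $M(a,b)\le Kb$ for all $a,b\ge0$. If $|t_k|\le2$, then

$$\beta_k\le K|\beta_k^{DPR}|\le Kc_0(1+2C)\|y_{k-1}\|.$$

If $|t_k|\ge2$, then $|1+t_k|\ge|t_k|/2$, and (2.2) gives

$$|\beta_k^N|\le10c_0\|y_{k-1}\|/|t_k|,\qquad|\beta_k^{DPR}|\le(1+C)c_0\|y_{k-1}\|\,|t_k|.$$

Hence $\beta_k\le(10+C)c_0\|y_{k-1}\|\psi(|t_k|)$. Both bounds now follow from (M2) and $\|y_{k-1}\|\le2\gamma$. □

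As in [5, 6], we prove convergence by showing that a long block of steps is almost straight. The new difficulty is that the projection can turn $d_k$ sharply even when $D_k$ is large. Condition (M3) provides sizes of $D_k$ at which such a turn would force $D_k$ to drop.

**Theorem 2.4.** *Let Assumption (A) and (1.7) hold. Then Algorithm 2.1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Put $\Lambda=\max\{1,4c\gamma\}$, with $c$ from Lemma 2.3. Since $D_i\le\gamma+\beta_iD_{i-1}$,

$$D_i\le2\beta_iD_{i-1}\le\Lambda D_{i-1}\qquad\text{whenever }D_i\ge2\gamma.\tag{2.6}$$

Choose $\eta>0$ such that $2c\|g(x)-g(x')\|\le1/(2\Lambda)$ whenever $x,x'\in\Omega$ and $\|x-x'\|\le\eta$. Fix a positive integer $m\ge4B/\eta$.

By (M3) and (2.3), there are $\tau_j\to\infty$ with $\psi(\tau_j)\to0$. By Lemma 2.2, for large $j$ there is a last index $k=k(j)$ with $D_k\le\tau_j$. Then (2.6) gives

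$$\tau_j<D_i\le\Lambda^m\tau_j,\qquad\beta_i\ge\frac1{2\Lambda^m}\qquad(k<i\le k+m).\tag{2.7}$$

We claim that

$$\max_{k<i\le k+m}|t_i|/\tau_j\to0\qquad(j\to\infty).\tag{2.8}$$

Otherwise there are $\lambda>0$, infinitely many $j$, and corresponding indices $i$ with

$$\lambda\tau_j\le|t_i|\le\gamma D_{i-1}/\epsilon^2\le\gamma\Lambda^m\tau_j/\epsilon^2.$$

Along these indices, (2.3) gives $\psi(|t_i|)=O(\psi(\tau_j))\to0$. Then $\beta_i\to0$ by (2.5), contrary to (2.7). This proves (2.8).

For nonzero vectors $v,w$ we have

$$\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|.\tag{2.9}$$

Also, (1.2) gives $\|d_i-\beta_id_{i-1}\|\le\gamma+\beta_i|t_i|\gamma^2/\epsilon$, and $\beta_i$ is bounded. Thus (2.7)–(2.9) imply

$$\max_{k<i\le k+m}\|u_i-u_{i-1}\|\to0\qquad(j\to\infty).$$

For large $j$ it follows that $u_i^Tu_k\ge1/2$ for $k\le i<k+m$. Therefore

$$\sum_{i=k}^{k+m-1}\|s_i\|\le2u_k^T(x_{k+m}-x_k)\le2B.$$

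At most $m/2$ of these $m$ steps are longer than $\eta$, and for those $D_{i+1}\le\Lambda D_i$. For each of the others, (2.5) and (2.6) give

$$D_{i+1}\le2c\|y_i\|D_i\le D_i/(2\Lambda).$$

Multiplying these inequalities yields $D_{k+m}\le2^{-m/2}D_k<\tau_j$, which contradicts (2.7). □

For HZPR we have $M(T,1)=1$ for $T\ge1$ and $\psi(t)=1/t$, so Theorem 2.4 applies. Weak Wolfe steps satisfy (2.1) and (2.4) with $\xi_k=\alpha_k$, so the proof covers them too. In particular, the convergence theorem of [12] holds without its Lipschitz assumption.

## 3 Counterexamples and the Exact Criterion

We now show that each of (M1)–(M3) is necessary. The directions (1.2) depend only on the sequence of gradients, so we may choose the gradients first and construct $f$ afterwards. This approach goes back to Powell [11]; see also [2] and the recent construction of Diao [4]. Here the function must also make backtracking reject every earlier trial point. The following lemma arranges this by an explicit interpolation of Whitney type [13].

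**Lemma 3.1.** *Let $g_k\ne0$ and $d_k$ be vectors in $R^n$ with $g_k^Td_k=-\|g_k\|^2$, $g_k\to g_*\ne0$ and $D_k\to\infty$. Fix either the Goldstein rule, or the Armijo rule with any parameters and any prescribed trial steps. Then there are a coercive $f\in C^1(R^n)$ and points $x_k\to0$ such that $\nabla f(x_k)=g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ obeys the rule. If in addition*

$$\big(\|g_k-g_*\|+1/D_k\big)^{1/k}\to0,\tag{3.1}$$

*then $f$ is $C^\infty$ and has a Lipschitz gradient.*

*Proof.* We first treat the Armijo rule. Put

$$\lambda=\frac{\rho(1-\rho)}{12},\qquad l_k=\lambda^k\inf_j\bar\alpha_jD_j,\qquad E_k=\sup_{j\ge k}\big(\|g_j-g_*\|+|g_j^Tu_j|\big).$$

Since $|g_j^Tu_j|=\|g_j\|^2/D_j$, the positive numbers $E_k$ decrease to $0$. Under (3.1), $E_k^{1/k}\to0$. Note also that $|g_*^Tu_k|\le E_k$.

*The points.* Choose $\alpha_k\in\{\bar\alpha_k\rho^j:j\ge0\}$ so that $s_k=\alpha_kd_k$ satisfies $\rho l_k<\|s_k\|\le l_k$. Put $x_k=-\sum_{j\ge k}s_j$. Then

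$$\|x_{k+1}\|\le2\lambda l_k,\qquad\rho l_k/2\le\|x_k\|\le2l_k.$$

The closed ball $B_k$ with center $x_k$ and radius $\rho l_k/4$ lies in $\{\rho l_k/4\le\|x\|\le3l_k\}$. Since $3\lambda<\rho/4$, these balls are disjoint.

*The function.* Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta=0$ on $[0,3\lambda]$ and $\zeta=1$ on $[6\lambda,\infty)$. Let $\chi_k:R^n\to[0,1]$ be translates and dilates of one smooth bump function, supported in $B_k$ and equal to $1$ near $x_k$. With $w_k=8E_kl_k$, define

$$W(x)=\frac9\lambda\sum_{k\ge0}E_kl_k\,\zeta\Big(\frac{\|x\|}{l_k}\Big)+\frac{E_0\|x\|^2}{\lambda^2l_0}\,\zeta\Big(\frac{\|x\|}{l_0}\Big),$$

$$a_k(x)=w_k+(g_k-g_*)^T(x-x_k),\qquad w=W+\sum_{k\ge0}\chi_k(a_k-W),\qquad f(x)=g_*^Tx+w(x).$$

In each of the two series, the derivatives of order $m\ge0$ of the $k$-th term are $O(E_kl_k^{1-m})$. For the first series this is clear. For the second, consider $W$ on $B_k$ with $k\ge1$. Its quadratic term and its terms of index less than $k$ vanish there. Its terms of index greater than $k$ are constant there, with sum $O(E_kl_k)$.

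For $m\ge1$, the derivatives of different terms of one series have disjoint supports. So both series converge in $C^m$ whenever $E_kl_k^{1-m}\to0$. Hence $f\in C^1$, and $f\in C^\infty$ under (3.1). Outside a ball, $f$ is a strictly convex quadratic. Thus $f$ is coercive, and its gradient is Lipschitz in the smooth case. By construction, $\nabla f(x_k)=g_k$.

*The step $\alpha_k$ is accepted.* Since $w_{k+1}\le E_kl_k$,

$$f(x_{k+1})-f(x_k)=g_*^Ts_k+w_{k+1}-w_k\le-6E_kl_k\le g_k^Ts_k<\delta g_k^Ts_k.$$

*Earlier trial steps are rejected.* An earlier trial point is $z=x_k+\tau u_k$ with $\tau\ge\|s_k\|/\rho>l_k$. It satisfies

$$\|z\|\ge\tau-\|s_k\|-\|x_{k+1}\|\ge(1-\rho-2\lambda)\tau\ge6\lambda\tau.$$

Consequently $z\notin B_j$ for $j>k$. Also $z\notin B_k$, because $\tau>l_k$.

If $\tau>l_0$, the quadratic term gives $W(z)\ge36E_0\tau$. Otherwise $l_j<\tau\le l_{j-1}$ for some $1\le j\le k$, and the $j$-th term gives $W(z)\ge9E_jl_{j-1}$. In both cases

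$$W(z)\ge9E_k\tau\ge w_k+E_k\tau.$$

If $z\in B_j$ with $j<k$, then $\tau\le\|z\|+\|x_k\|\le4l_j$ and $w_k\le E_kl_j$. Hence

$$a_j(z)\ge7E_jl_j\ge w_k+E_k\tau.$$

The value $w(z)$ is either $W(z)$ or a convex combination of $W(z)$ and such an $a_j(z)$. Therefore

$$f(z)-f(x_k)=\tau g_*^Tu_k+w(z)-w_k\ge0,$$

and $z$ is rejected.

For the Goldstein rule, use the same construction with $\rho=1/2$, $\bar\alpha_k=1$ and

$$w_k=-g_*^Tx_k-\tfrac12\sum_{j\ge k}g_j^Ts_j=O(E_kl_k).$$

The regularity argument is unchanged, and $f(x_{k+1})-f(x_k)=\frac12g_k^Ts_k$. □

In the lemma, $\nabla f(0)=g_*\ne0$, so the iterates converge to a nonstationary point. The first example uses the pole of $\beta_k^N$ at $t_k=-1$.

**Theorem 3.2.** *Suppose that (M1) fails. Fix the Goldstein rule, or the Armijo rule with any prescribed trial steps. Then there is a coercive $f\in C^\infty(R^2)$ with Lipschitz gradient on which a run of Algorithm 2.1 converges to a nonstationary point.*

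*Proof.* Let $g_0$ be a unit vector and let $\eta_k=4^{-k^2}$. Given $g_{k-1}$ and $d_{k-1}$, choose a unit vector $\nu\perp u_{k-1}$ with $g_{k-1}^T\nu\ge0$. Set

$$g_k=g_{k-1}+\eta_k\nu+h\,u_{k-1},\qquad0<h\le\eta_k.$$

Since $\sqrt2\sum_{k\ge1}\eta_k<1/2$, every choice of the numbers $h$ gives $1/2\le\|g_k\|\le3/2$ and $g_k\to g_*\ne0$.

Fix $k$ and let $h\downarrow0$. Then $1+t_k=hD_{k-1}/\|g_{k-1}\|^2\downarrow0$, while $p_k$ and $q_k$ have positive limits. By (2.2), $\beta_k^{DPR}$ has a positive limit and $\beta_k^N\to+\infty$. Because (M1) fails,

$$\beta_k=\beta_k^{DPR}\,M(\beta_k^N/\beta_k^{DPR},1)\to\infty.$$

Moreover,

$$\|P_kd_{k-1}\|=D_{k-1}\,g_k^T\nu/\|g_k\|\ge\tfrac23\eta_kD_{k-1}.$$

By (1.3), we can choose $h$ so small that $D_k\ge4^{k^2}$. Then (3.1) holds, and Lemma 3.1 applies. □

Two of the remaining examples share their first step. Let $e_1,e_2$ be the first two coordinate vectors, and let $\Gamma$ be large. Take

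$$g_0=-e_1/\Gamma,\qquad g_1=e_2.\tag{3.2}$$

Then $t_1=0$ and $\beta_1^N=\beta_1^{DPR}=\Gamma^2$, so $d_1=\Gamma e_1-e_2$. We write $c_1=\min\{1,C\}$.

**Theorem 3.3.** *Suppose that (M2) fails. Fix the Goldstein rule, or the Armijo rule with any prescribed trial steps. Then there is a coercive $f\in C^1(R^3)$ on which a run of Algorithm 2.1 converges to a nonstationary point.*

*Proof.* Choose $\tau_k\ge2$ for $k\ge1$ such that

$$\psi(\tau_k)\ge32/c_1,\qquad\psi(\tau_k)\to\infty,\qquad\tau_k\le2^k\tau_1.$$

The last condition is met by repeating terms as often as necessary. Define $\eta_k>0$ by $\eta_k^2=8/(c_1\psi(\tau_k))$. Then $\eta_k\le1/2$ and $\eta_k\to0$.

Start from (3.2) with $\Gamma\ge20\tau_1$. We construct $g_k$, for $k\ge1$, so that

$$\|g_k\|=1,\qquad D_k\ge4^{k-1}\Gamma,\qquad\|u_k-e_1\|\le1/2.\tag{3.3}$$

These relations hold for $k=1$, since $\|u_1-e_1\|\le2/\Gamma$. Assume that they hold up to $k$, and put

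$$\theta_k=\tau_k/D_k\le4\tau_12^{-k}/\Gamma\le1/2.$$

Let $\nu_k$ be the normalized projection of $e_2$ onto $u_k^\perp$, and let $\nu_k'=u_k\times\nu_k$. Set

$$g_{k+1}=-\theta_ku_k+\sqrt{1-\theta_k^2-\eta_k^2}\;\nu_k\pm\eta_k\nu_k',$$

with the sign chosen so that $|y_k^T\nu_k'|\ge\eta_k$. Then $\|g_{k+1}\|=1$ and $t_{k+1}=-\tau_k$. Also $q:=q_{k+1}\ge\eta_k^2$, and $p_{k+1}=q/2$ because both gradients are unit vectors. By (2.2),

$$\beta_{k+1}^N=q\,\frac{3\tau_k+1}{2(\tau_k-1)^2}\ge\frac q{\tau_k},\qquad\beta_{k+1}^{DPR}\ge Cq\tau_k.$$

Hence $\beta_{k+1}\ge c_1\eta_k^2\psi(\tau_k)=8$. As $\|P_{k+1}d_k\|\ge D_k/2$, we obtain $D_{k+1}\ge4D_k$.

Next, $d_{k+1}/\beta_{k+1}=d_k+(\tau_k-1/\beta_{k+1})g_{k+1}$. So (2.9) gives $\|u_{k+1}-u_k\|\le2\theta_k$, and

$$\|u_{k+1}-e_1\|\le(2+8\tau_1)/\Gamma\le1/2.$$

This proves (3.3). Since $\sum\theta_k<\infty$, the vectors $u_k$ converge, and so do the $\nu_k$. Finally $g_{k+1}-\nu_k\to0$, so $g_k$ converges to a unit vector. Lemma 3.1 completes the proof. □

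The critical mean $M^*$ satisfies (M1) and (M2). By (2.5), its parameters tend to zero when the gradients converge to a nonzero limit, so Lemma 3.1 cannot be used for it. Instead, the iterates in the next example circle a hexagon.

**Theorem 3.4.** *Suppose that (M3) fails. Fix $\delta$ for the Goldstein rule, or $\delta$ and $\rho$ for the Armijo rule. Then there are a coercive $f\in C^\infty(R^2)$ with Lipschitz gradient and a run of Algorithm 2.1 with $\inf_k\|g_k\|>0$. In the Armijo case, the run uses suitable trial steps $\bar\alpha_k\in(\rho,1]$.*

*Proof.* Let $c_2=\inf\psi\in(0,1]$ and $R=32/(c_1c_2)$. Define

$$U_k=\big(\cos\tfrac{k\pi}3,\ \sin\tfrac{k\pi}3\big),\qquad N_k=\big(-\sin\tfrac{k\pi}3,\ \cos\tfrac{k\pi}3\big),\qquad V_k=U_{k-2}.$$

The $V_k$ are the vertices of a regular hexagon, and $V_{k+1}=V_k+U_k$.

*The directions.* For a large $\Gamma$, put $\gamma_k=\Gamma$ for odd $k$ and $\gamma_k=R\Gamma$ for even $k$. Take

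$$g_0=-U_1/2,\qquad g_k=\gamma_kN_k\quad(k\ge1).$$

By (1.3), $d_k=\gamma_k(\mu_kU_k-N_k)$ for some numbers $\mu_k$. Since $t_1=0$ and $\beta_1=4\Gamma^2$, we have $\mu_1=2\Gamma$. With $r=\gamma_{k+1}/\gamma_k\in\{R,1/R\}$, direct computation gives

$$p_{k+1}=r^2-\frac r2,\qquad q_{k+1}=r^2-r+1,\qquad t_{k+1}=-\frac r2(\sqrt3\mu_k+1),\qquad\mu_{k+1}=\beta_{k+1}\frac{\mu_k-\sqrt3}{2r}.$$

Both $q_{k+1}$ and $2q_{k+1}-p_{k+1}$ are at least $(1+r^2)/2$. As $\mu_k\to\infty$, (2.2) shows that

$$|t_{k+1}|\beta_{k+1}^N\to2q_{k+1}-p_{k+1},\qquad\beta_{k+1}^{DPR}/|t_{k+1}|\to Cq_{k+1}.$$

So, once $\mu_k$ exceeds a constant depending only on $R$ and $C$,

$$\beta_{k+1}\ge\frac{c_1}4(1+r^2)\psi(|t_{k+1}|),\qquad\mu_{k+1}\ge\frac{c_1c_2}{16}\Big(r+\frac1r\Big)\mu_k\ge2\mu_k.$$

For large $\Gamma$ we conclude that $\mu_k\ge2^k\Gamma$ for all $k\ge1$.

*The function.* In the Goldstein case, fix any $\rho\in(0,1)$. Put $\vartheta=\max\{\delta,1/2\}$ and $x_0=V_1-U_1/2$. The closed set

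$$S=\bigcup_{k=1}^6\{V_k+\ell U_k:\ \ell\ge(1+1/\rho)/2\}$$

contains none of the seven points $x_0,V_1,\dots,V_6$. Choose disjoint closed discs about these points that miss $S$ and have a common radius $2\varrho\le1/4$, independent of $\Gamma$. Using smooth cutoffs, take $f\in C^\infty(R^2)$ with

$$f(x)=\begin{cases}\gamma_kN_k^T(x-V_k),&\|x-V_k\|\le\varrho,\\ \vartheta/4+g_0^T(x-x_0),&\|x-x_0\|\le\varrho,\\ 1+\|x\|^2,&x\text{ outside the seven discs of radius }2\varrho.\end{cases}$$

*The steps.* The step $\alpha_0=1$ gives $x_1=V_1$, $f(x_1)=0$ and $f(x_1)-f(x_0)=\vartheta g_0^Ts_0$. Put $\eta=2R/\Gamma$, and take $\Gamma$ so large that $4\eta<\varrho$. We find inductively $\ell_k\in[1/2,3/2]$ such that the steps $s_k=\ell_k(U_k-N_k/\mu_k)$ satisfy

$$f(x_{k+1})-f(x_k)=\vartheta g_k^Ts_k=-\vartheta\gamma_k\ell_k/\mu_k,\qquad\|x_{k+1}-V_{k+1}\|\le4\eta.\tag{3.4}$$

Suppose that $x_1,\dots,x_k$ have been found. The decreases in (3.4), including the next one for any $\ell_k\in[1/2,3/2]$, sum to at most $3R/2\le\Gamma\eta$. In particular, $|N_k^T(x_k-V_k)|\le\eta$. Consider the equation

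$$N_{k+1}^T\big(x_k+\ell(U_k-N_k/\mu_k)-V_{k+1}\big)=\big(f(x_k)-\vartheta\gamma_k\ell/\mu_k\big)/\gamma_{k+1}.$$

For $\ell\in[1/2,3/2]$, its right side has modulus at most $\eta$. Its left side is $\frac{\sqrt3}2(1-\ell)+O(\eta)$, with an absolute constant. For large $\Gamma$ there is therefore a solution $\ell_k=1+O(\eta)$.

The vector $v=x_{k+1}-V_{k+1}$ then satisfies $|N_{k+1}^Tv|\le\eta$ and $|N_k^Tv|\le\eta+\ell_k/\mu_k\le2\eta$. Hence $\|v\|\le3\eta/\sin(\pi/3)<4\eta$. So $x_{k+1}$ lies in the disc where $f$ is affine with gradient $g_{k+1}$, and (3.4) holds.

By (3.4), the steps satisfy (2.1), and in the Goldstein case they satisfy the Goldstein rule. For the Armijo rule, note that $\alpha_k=\ell_k/(\gamma_k\mu_k)\le1$ for $k\ge1$. Take $\bar\alpha_0=1$, and let $\bar\alpha_k$ be the number of the form $\alpha_k\rho^{-j}$, $j\ge0$, that lies in $(\rho,1]$. For large $\Gamma$, every earlier trial point has the form

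$$z=x_k+\ell(U_k-N_k/\mu_k),\qquad\ell\ge\ell_k/\rho\ge(1+1/\rho)/2.$$

If $\ell\le10$, then $z$ is within $O(\eta)$ of $S$. If $\ell>10$, then $\|z\|>8$. In both cases $z$ lies outside the seven discs when $\Gamma$ is large. Thus $f(z)>0\ge f(x_k)$, and $z$ is rejected.

We have constructed a run with $\|g_k\|\ge\Gamma$ for all $k\ge1$. □

Take $M=M^*$ in this example. Then $\beta_k\ge0$, sufficient descent holds, and $\sum(g_k^Tu_k)^2<\infty$. Lemma 2.3 gives $\beta_k=O(\|s_{k-1}\|)$, so Property $(*)$ holds as well. Hence the theorem of Gilbert and Nocedal quoted in Section 1 does not extend to the projected direction (1.2).

Theorems 2.4 and 3.2–3.4 together give the main result.

**Theorem 3.5.** *Let $M$ be a mean and let $C>0$. Fix $\delta$ for the Goldstein rule, or $\delta$ and $\rho$ for the Armijo rule. The following statements are equivalent.*

(a) *For every $n$, and all $f$ and $x_0$ satisfying Assumption (A), every run of Algorithm 2.1 stops at a stationary point or satisfies $\liminf\|g_k\|=0$. In the Armijo case this refers to all sequences of trial steps bounded away from zero.*

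(b) *The ratio $M(a,b)/\min\{b,\sqrt{ab}\}$, for $a,b>0$, is bounded above and has infimum zero.*

The merely $C^1$ example of Theorem 3.3 is needed only when $\inf\psi=0$ and $\sup\psi=\infty$. For all other means, the criterion is unchanged if (a) is restricted to $C^\infty$ functions with Lipschitz gradient. The choice of trial steps in Theorem 3.4 is needed only when $M/M^*$ lies between two positive constants. For all other means, the criterion is unchanged if (a) is restricted to $\bar\alpha_k\equiv1$. We do not claim these refinements for the exceptional means.

**Corollary 3.6.** *Let $M(a,b)=(\theta a^r+(1-\theta)b^r)^{1/r}$, where $0<\theta<1$ and $-\infty\le r\le\infty$, with the usual limiting interpretations. Then statement (a) holds if and only if $r<0$. If $r\ge0$, the conclusion of Theorem 3.2 holds.*

*Proof.* If $r<0$, then $M$ is at most a constant multiple of $\min\{a,b\}$, so (M1)–(M3) hold. If $r\ge0$, then $M(T,1)\ge T^\theta$, so (M1) fails. □

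Finally, we return to the HZPR formula (1.5) and delete its entries one at a time.

**Theorem 3.7.** *Consider (1.1) and (1.2) with any one of the parameters*

$$\text{(i) }\max\{0,\beta_k^N\},\qquad\text{(ii) }\max\{0,\beta_k^{DPR}\},\qquad\text{(iii) }\min\{\beta_k^N,\beta_k^{DPR}\}.$$

*Fix the Goldstein rule, or the Armijo rule with any prescribed trial steps. Then there is a coercive $f\in C^\infty(R^2)$ with Lipschitz gradient on which a run converges to a nonstationary point.*

*Proof.* Case (i) is Theorem 3.2 with $M(a,b)=a$. For the other two cases, start from (3.2) and set

$$g_{k+1}=g_k\mp D_k^{-1/4}u_k\qquad(k\ge1),$$

with the upper sign in case (ii) and the lower sign in case (iii). We show by induction that $D_{k+1}\ge D_k^{9/8}$ when $\Gamma$ is large.

Suppose that this holds for all earlier indices. Then $D_k\ge\Gamma$ and

$$\sum_{i=1}^kD_i^{-1/4}\le\sum_{i\ge0}\Gamma^{-(9/8)^i/4}\le\tfrac12.$$

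So $\|g_k\|$ and $\|g_{k+1}\|$ lie in $[1/2,3/2]$. Moreover,

$$t_{k+1}=-1\mp\frac{D_k^{3/4}}{\|g_k\|^2},\qquad q_{k+1}=\frac{D_k^{-1/2}}{\|g_k\|^2},\qquad|p_{k+1}|\le6D_k^{-1/4}.$$

By (2.2),

$$\beta_{k+1}^{DPR}=\pm CD_k^{1/4}/\|g_k\|^4+O(D_k^{-1/4}).$$

Thus $\beta_{k+1}\ge CD_k^{1/4}/6$ in case (ii), and $\beta_{k+1}\le-CD_k^{1/4}/6$ in case (iii). Since $|g_{k+1}^Tu_k|=O(D_k^{-1/4})$, we have $\|P_{k+1}d_k\|\ge D_k/2$. Now (1.3) gives

$$D_{k+1}\ge CD_k^{5/4}/12\ge D_k^{9/8}.$$

It follows that $D_k$ grows doubly exponentially, that $g_k\to g_*\ne0$, and that (3.1) holds. Lemma 3.1 completes the proof. □

All the examples use the projected direction (1.2). They make no assertion about the unprojected methods of [6, 14].
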